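# From Pool to Stream with Look-Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

A pool-based interactive algorithm sees $m$ i.i.d. elements and adaptively selects $q$ of them, in any order, receiving a response for each. A stream-based algorithm must make its selections in order of arrival. Sabato and Hess showed that emulating a pool algorithm on a stream can require $m^{\Omega(q)}$ elements. We show that this exponential cost disappears if the stream algorithm can preview upcoming elements, without their responses, and can make some extra selections.

With a preview of $4m$ elements, every pool algorithm can be emulated exactly, under any unknown distribution, using fewer than $2qm$ elements and $O(q^2\log m)$ expected selections. With a polynomial preview, $O(q\log m)$ selections and $O(qm\log m)$ iterations suffice in expectation. So do $(1+\epsilon)q$ selections and $m^{O(1/\epsilon)}$ iterations. Over a wide range of parameters, we prove that the optimal number of extra selections for $N$ iterations is $\Theta(q\log m/\log(N/m))$. Finally, we show that a preview of order $m$ is necessary, even for approximate emulation, unless a constant fraction of $m$ elements are selected.

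## 1 Introduction

An interactive algorithm is offered elements, selects a few of them, and learns a hidden response for each one it selects. Active learning is the best-known case. As a concrete example, consider a clinic that can afford to give an expensive test to $q$ patients, and wants each choice to depend on the earlier results. In the *pool-based* setting, the clinic has the records of $m$ patients and can call in any of them at any time. In the *stream-based* setting, a patient can be tested only during their visit.

A clinic also has an appointment book. It cannot change the order of the visits, but it knows who is coming. In this work we show that such knowledge makes a stream almost as good as a pool, for every interactive algorithm.

The two settings go back to Lewis and Gale (1994) and Cohn et al. (1994). Comparable guarantees in both are known for particular objectives, such as learning certain hypothesis classes (Balcan and Long, 2013; Hanneke and Yang, 2015) and adaptive submodular maximization (Fujii and Kashima, 2016).

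Sabato and Hess (2016) asked for a general reduction: given a pool algorithm as a black box, produce its output distribution on a stream. This is trivial if one selects $m$ elements. With exactly $q$ selections, they showed that the required stream length is $m^{\Theta(q)}$ when $q$ is small compared with $m$. For utility-based algorithms they obtained length $O(qm)$. They left open how the length depends on the selection budget, and whether approximate emulation is cheaper. Sabato and Hess (2018) extended the study to *precognitive* streams, in which all elements are known in advance but must be selected in order. To our knowledge, all previous general emulations in either setting need a stream exponential in $q$, or select essentially the whole pool.

We interpolate between the two kinds of stream with a *look-ahead* parameter. Our results for general pool algorithms are as follows, with costs given in expectation.

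| Look-ahead | Selections | Iterations | Theorem |
|---|---|---|---|
| $0$ | $k$, where $2q\le k<m/10$ | $(\Theta(m/k))^{q-1}$, up to a factor $\mathrm{poly}(m)$ | 5.1, 5.2 |
| $\ell$ | $k$, where $\ell+10k<m/2$ | $\Omega(2^q)$ | 5.1 |
| $4m$ | $O(q^2\log m)$ | less than $2qm$ | 3.2, 3.3 |
| $\mathrm{poly}(m)$ | $O(q\log m)$ | $O(qm\log m)$ | 4.1 |
| $m^{O(1/\epsilon)}$ | $(1+\epsilon)q$ | $m^{O(1/\epsilon)}$ | 4.1 |

The upper bounds are exact emulations, and assume nothing about the pool algorithm, the responses or the distribution. Thus the length $O(qm)$, previously known for utility-based algorithms, is available for all algorithms. The last two rows are points on a single trade-off, which we show is optimal.

The idea is to keep a hidden pool, and to replace it after each round by a fresh pool on which the pool algorithm would have behaved identically so far. Some elements cannot be replaced, because the past choices depend on them. These are selected as a precaution. There are few of them, since a choice among $m$ elements conveys only $\log m$ bits.

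We adapt two tools from other areas. One is the density-restoring partition and its potential argument, from the lifting theorem of Göös et al. (2017). The other is the spread lemma (Alweiss et al., 2021; Frankston et al., 2021), in the resampling form of Tao (2020) and Mossel et al. (2022). We prove the versions that we need. Letting fresh data stand in for expired data also appears, for estimation problems, in Immorlica et al. (2024).

Section 2 gives definitions. Section 3 presents a simple emulation with look-ahead $4m$. Section 4 presents the emulation with an optimal number of selections, together with lower bounds. Section 5 treats short look-ahead, and Section 6 draws consequences for active learning. We conclude in Section 7. Several proofs are deferred to Appendix A.

## 2 Definitions

Write $[n]=\{1,\dots,n\}$. Logarithms written $\log$ are in base 2. Let $\mathcal X$ and $\mathcal Y$ be measurable spaces of elements and responses, and let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$. All algorithms are measurable, $m\ge2$, and $1\le q\le m$.

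A *pool* is a sequence $((x_j,y_j))_{j\in[m]}$, and we call its indices *slots*. A pool algorithm $\mathcal A_p$ sees $x_1,\dots,x_m$. In round $t\in[q]$ it names a new slot $j_t$ and receives $y_{j_t}$. Its output is the multiset of the $q$ pairs it selected. Its *view* consists of its random seed, all of $x_1,\dots,x_m$, the slots $j_1,\dots,j_q$, and their responses.

A *stream* is a sequence $(X_1,Y_1),(X_2,Y_2),\dots$ drawn i.i.d. from $\mathcal D$, and we call its indices *positions*. In iteration $i$, a stream algorithm with *look-ahead* $\ell$ knows $X_1,\dots,X_{i+\ell}$ and the responses it has received. It may select position $i$ and receive $Y_i$. It cannot select that position at any other time. When it stops, it outputs the pairs at $q$ distinct selected positions.

Let $N_{\rm sel}$ be the number of selections and $N_{\rm iter}$ the number of iterations. The algorithm sees at most $N_{\rm iter}+\ell$ elements. The ordinary stream is the case $\ell=0$, and the precognitive stream is the case $\ell=\infty$.

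**Definition 2.1.** A stream algorithm is *$\delta$-equivalent to $\mathcal A_p$ under $\mathcal D$* if its output is within total variation distance $\delta$ of the output of $\mathcal A_p$ on a pool drawn from $\mathcal D^m$. It is *equivalent* to $\mathcal A_p$ if this holds with $\delta=0$ for every $\mathcal D$.

Our emulations use $\mathcal A_p$ only by running it on inputs of their choice. We do not bound their computation time. In Sections 3 and 4 the emulation first draws the seed of $\mathcal A_p$ and keeps it fixed, so there we may assume that $\mathcal A_p$ is deterministic.

## 3 A simple equivalent algorithm with look-ahead $4m$

The first algorithm offers two fresh candidates for every slot in each round, and swaps the current pool for one that overlaps it very little. For $u,v\in[3]^n$, let $a(u,v)$ be the number of coordinates in which they agree. The following lemma is proved in Appendix A.

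**Lemma 3.1.** For every $F\subseteq[3]^n$ there is a bijection $\pi_F:F\to F$ such that, for all integers $s\ge0$,
$$|\{u\in F: a(u,\pi_F(u))\ge s\}|\le 2^{-s}3^n .$$

Let $B_1$ be the first $m$ positions. Let $B_2,\dots,B_q$ be the following blocks of $2m$ positions, each with two positions assigned to every slot. The hidden pool in round $t$ is a map $P_t$ from slots to positions.

**Algorithm $\mathcal A_{\rm swap}$.** Set $P_1(j)=j$. For $t=1,\dots,q$, on reaching the first position of $B_t$:

1. Run $\mathcal A_p$ on $P_t$ until it names $j_t$. If $t=q$, select $P_q(j_q)$ when it arrives, unless it was selected before. Then return the output of $\mathcal A_p$ and stop.
2. Each slot $j$ has three candidates: $P_t(j)$ and its two positions in $B_{t+1}$. Number them $1,2,3$ in uniformly random order, independently for each slot. Let $u_j$ be the number given to $P_t(j)$.
3. Let $L=[m]\setminus\{j_1,\dots,j_t\}$. A vector $v\in[3]^L$ describes the pool that has candidate $v_j$ in each slot $j\in L$ and agrees with $P_t$ elsewhere. Let $F$ be the set of $v$ on whose pool $\mathcal A_p$ begins by naming $j_1,\dots,j_t$.
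4. Let $P_{t+1}$ be the pool described by $\pi_F(u_L)$.
5. While passing through $B_t$, select exactly the positions that belong to $P_{t+1}$.

These steps can be carried out with look-ahead $4m$. By induction, every position of $P_t$ lies in $B_t$ or has been selected. The positions in slots $j_1,\dots,j_{t-1}$ are inherited from $P_{t-1}$, so they precede $B_t$ and their responses are known. Steps 1 and 3 need no other responses, since a run in step 3 can be abandoned as soon as it deviates.

**Theorem 3.2.** For every pool algorithm $\mathcal A_p$, the algorithm $\mathcal A_{\rm swap}$ is equivalent to $\mathcal A_p$.

*Proof.* We show by induction that the pairs in $P_t$ have law $\mathcal D^m$. This is clear for $t=1$.

Let $t<q$, and let $G$ be the $m\times3$ table of candidate pairs, arranged by their numbers. The pool $P_t$ depends only on $B_1,\dots,B_t$ and on earlier coins, so it is independent of $B_{t+1}$. Therefore $G$ has i.i.d. entries, and $u$ is uniform on $[3]^m$ and independent of $G$.

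For $v\in[3]^m$, let $G_v$ be the pool with candidate $v_j$ in slot $j$. Put $v$ and $v'$ in the same *class* if $\mathcal A_p$ names the same first $t$ slots on $G_v$ and on $G_{v'}$, and $v,v'$ agree on these slots. The set $F$ in step 3 is the class of $u$, restricted to $L$.

Applying step 4 within every class defines a bijection $\Pi$ of $[3]^m$ that depends only on $G$. Hence $\Pi(u)$ is also uniform and independent of $G$. The new pool $G_{\Pi(u)}$ therefore has law $\mathcal D^m$. The theorem follows because the output is that of $\mathcal A_p$ on $P_q$. ∎

**Theorem 3.3.** The algorithm $\mathcal A_{\rm swap}$ uses only the first $(2q-1)m$ elements, including those it previews. For every $\mathcal D$,
$$\mathbb E[N_{\rm sel}]\le 3q+\tfrac12q^2\log m .$$

*Proof.* The first statement is immediate. For $t<q$, the number of selections in $B_t$ is at most $1+a_t$, where $a_t=a(u_L,\pi_F(u_L))$.

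Given $G$, there are at most $m^t3^t$ classes. By Lemma 3.1, each has at most $2^{-s}3^{m-t}$ members for which $a_t\ge s$. Hence $\mathbb P[a_t\ge s]\le m^t2^{-s}$, and
$$\mathbb E[a_t]\le\sum_{s\ge1}\min\{1,m^t2^{-s}\}\le t\log m+2 .$$
Summing over $t<q$, and adding one selection for $B_q$, gives the bound. ∎

## 4 An equivalent algorithm with an optimal number of selections

In round $t$, the analysis of $\mathcal A_{\rm swap}$ pays for all $t\log m$ bits revealed so far. Our main result pays for each bit only once.

**Theorem 4.1.** There is a universal constant $C$ such that the following holds. For every pool algorithm $\mathcal A_p$ and every integer $\lambda\ge2$, there is a stream algorithm with look-ahead at most $(\lambda m)^C$ that is equivalent to $\mathcal A_p$ and satisfies, for every $\mathcal D$,
$$\mathbb E[N_{\rm sel}]\le q+\frac{q\log(8m)}{\log\lambda},\qquad \mathbb E[N_{\rm iter}]\le C\lambda qm\log(\lambda m).$$

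The choice $\lambda=2$ gives $O(q\log m)$ selections and $O(qm\log m)$ iterations. The choice $\lambda=\lceil(8m)^{1/\epsilon}\rceil$ gives $(1+\epsilon)q$ selections.

We first work with a known distribution on a finite set. We then use the look-ahead to reduce the general case to this one.

### 4.1 Spread sets

Let $\mu$ be a distribution with full support on a finite set $\Omega$. We also write $\mu$ for its product measures. For $F\subseteq\Omega^L$, $I\subseteq L$ and $\alpha\in\Omega^I$, define
$$F|\alpha=\{\beta\in\Omega^{L\setminus I}:(\alpha,\beta)\in F\}.$$
A nonempty set $F$ is *spread* if $\mu(F|\alpha)\le\lambda^{|I|}\mu(F)$ for all $I$ and $\alpha$. Let $\mu_F$ denote $\mu$ conditioned on $F$. Then $F$ is spread exactly when $z\sim\mu_F$ satisfies $\mathbb P[z_I=\alpha]\le\lambda^{|I|}\mu(\alpha)$ for all $I$ and $\alpha$.

The first lemma is the partition of Göös et al. (2017). It makes a set spread by fixing coordinates, and gains a factor of $\lambda$ in measure for each coordinate it fixes.

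**Lemma 4.2.** Every nonempty $F\subseteq\Omega^L$ can be partitioned into parts of the form $\{\alpha\}\times F'$, where $\alpha\in\Omega^I$ for some $I\subseteq L$ and $F'\subseteq\Omega^{L\setminus I}$ is spread, so that the part containing $z\sim\mu_F$ satisfies
$$\mathbb E\big[\log\mu(F')-|I|\log\lambda\big]\ge\log\mu(F)-2 .$$

*Proof.* Start with $E=F$. While $E\neq\emptyset$, choose $(I,\alpha)$ to maximize $\lambda^{-|I|}\mu(E|\alpha)$. Set $F'=E|\alpha$, and remove the part $\{\alpha\}\times F'$ from $E$.

Comparing $\alpha$ with its extensions shows that $F'$ is spread. Comparing it with $I=\emptyset$ shows that $\lambda^{-|I|}\mu(F')\ge\mu(E)$.

Let $p_i$ be the value of $\mu(E)/\mu(F)$ before the $i$th removal. The $i$th part has probability $p_i-p_{i+1}$, and
$$\sum_i(p_i-p_{i+1})\log\frac1{p_i}\le\int_0^1\log\frac1p\,dp<2 .$$
This gives the inequality. ∎

The second lemma assembles a sample from a spread set out of fresh data. A *row* is a vector drawn from $\mu^m$. An array of rows *covers* $z\in\Omega^L$ if $z_j$ appears in column $j$ for every $j\in L$.

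**Lemma 4.3.** Let $L\subseteq[m]$, let $F\subseteq\Omega^L$ be spread, and let $R\ge1$ be an integer. Let $W$ be an array of $64\lambda R$ independent rows. There is a random variable $Z\in F\cup\{\bot\}$, jointly distributed with $W$, such that:

- $\mathbb P[Z=\bot]=1/2$, and conditioned on $Z\ne\bot$ the law of $Z$ is $\mu_F$;
- $\mathbb P[Z\neq\bot\text{ and }W\text{ does not cover }Z]\le m2^{-R}$.

The usual spread lemma asserts that some member of $F$ is covered. Here the covered member must also have the correct distribution. The proof is in Appendix A.

### 4.2 Emulation on a finite table

A *table* $G$ assigns a pair $G(j,a)\in\mathcal X\times\mathcal Y$ to every slot $j$ and every $a\in\Omega$. A vector $z\in\Omega^m$ defines the pool $G_z=(G(j,z_j))_{j\in[m]}$.

Suppose that the elements of $G$ are known and its responses are hidden. Independent rows arrive in *batches* of $64\lambda R$. Selecting an entry with value $a$ in column $j$ reveals the response in $G(j,a)$.

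The algorithm keeps a set $K$ of *frozen* slots, whose values $z_K$ and responses are known. It also keeps a spread set $F\subseteq\Omega^{[m]\setminus K}$ of possible values for the other slots. At the start of round $t$, the slots $j_1,\dots,j_{t-1}$ named by $\mathcal A_p$ are the same for all $z\in\{z_K\}\times F$, and they lie in $K$. So $j_t$ is a known function on $F$.

**Algorithm $\mathcal A_{\rm freeze}$.** Set $K=\emptyset$ and $F=\Omega^m$. For $t=1,\dots,q$:

1. Split $F$ according to $j_t$ and, when $j_t\notin K$, according to the value $z_{j_t}$. Each piece is a set $F'$ if $j_t\in K$, and has the form $\{z_{j_t}\}\times F'$ otherwise.
2. Partition each $F'$ by Lemma 4.2. Together with step 1, this partitions $F$ into parts $\{\alpha\}\times F''$ with $F''$ spread. Here $\alpha$ lists all the newly fixed values.
3. Take the next batch $W$, and draw $Z$ from its conditional law given $W$ in Lemma 4.3. Repeat until $Z\ne\bot$.
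4. Let $\{\alpha\}\times F''$ be the part containing $Z$. For every slot $j$ fixed by $\alpha$, select an entry equal to $\alpha_j$ in column $j$ of the current batch, set $z_j=\alpha_j$, and add $j$ to $K$. Replace $F$ by $F''$.

Finally, draw the unfrozen coordinates of $z$ from $\mu_F$, and return the output of $\mathcal A_p$ on $G_z$.

The run *fails* if, in some round, the first $R$ batches all give $\bot$, or the accepted $Z$ is not covered by its batch. For the analysis we consider the *ideal run*, which continues after a failure and is given any responses it needs in step 4.

**Lemma 4.4.** For every table $G$, the ideal run has the following properties.

1. The final vector $z$ has law $\mu^m$.
2. The expected number of batches is $2q$, and the probability of failure is at most $\eta:=3qm2^{-R}$.
3. The final set $K$ satisfies $\mathbb E|K|\le q+q\log(4m)/\log\lambda$.

*Proof.* In each round the partition is fixed before the batches are used, and the accepted $Z$ has law $\mu_F$ given the past. Each part is therefore chosen with its probability under $\mu_F$. Choosing a part in this way and then sampling within it is the same as sampling from $\mu_F$. The first property follows by induction.

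Each batch is accepted with probability $1/2$. A round therefore uses two batches on average, and fails with probability at most $2^{-R}+2m2^{-R}$. This gives the second property.

For the third, condition on the state at the start of round $t$. In step 1, a piece with $j_t\in K$ has probability $\mu(F')/\mu(F)$. A piece with $j_t\notin K$ and $z_{j_t}=a$ has probability $\mu(a)\mu(F')/\mu(F)$. Hence the piece containing $Z$ satisfies
$$\mathbb E\left[\frac{\mu(F)}{\mu(F')}\right]\le|K|+\sum_{j\notin K}\sum_{a\in\Omega}\mu(a)=m .$$
By Jensen's inequality, $\mathbb E\log\mu(F')\ge\log\mu(F)-\log m$. Let $I_t$ be the set of slots that step 2 fixes in the chosen part. Lemma 4.2 now gives
$$\mathbb E\log\mu(F'')\ge\log\mu(F)-\log(4m)+\mathbb E|I_t|\log\lambda .$$
The quantity $\log\mu(F)$ starts at zero and is never positive. Summing over the rounds gives $\sum_t\mathbb E|I_t|\le q\log(4m)/\log\lambda$. Finally, $|K|\le q+\sum_t|I_t|$. ∎

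### 4.3 Exact emulation under an unknown distribution

We take the table to be a long prefix of the stream itself. Failures are corrected by a separate procedure, which is expensive but rarely needed.

*Proof of Theorem 4.1.* Let $T=64\lambda qR^2$. This bounds the number of rows that $\mathcal A_{\rm freeze}$ uses before it finishes or fails. Let $n=2\lambda m^2T^3$, and take $R=\lceil C_0\log(\lambda m)\rceil$. Since $q\le m$, a large enough constant $C_0$ ensures that
$$\eta\, nm\le\frac1{2\lambda}. \tag{1}$$
Let $\mu$ be uniform on $\Omega=[n]$. We use look-ahead $nm$, which is $(\lambda m)^{O(1)}$.

*The table.* Arrange the first $nm$ positions, in order, into $n$ rows of length $m$. Privately draw a $T\times m$ array $w$ of independent uniform values in $[n]$.

In each column $j$, give the $n$ positions distinct names from $[n]$ as follows. The distinct values in column $j$ of $w$, in order of first appearance, name the first positions of the column. The unused values name the remaining positions in increasing order.

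Let $G(j,a)$ be the pair at the position named $a$ in column $j$. The entries of $G$ are i.i.d. from $\mathcal D$, and $G$ is independent of $w$. All the elements of $G$ are visible from the start.

*The main run.* Run $\mathcal A_{\rm freeze}$ on $G$ with the rows of $w$, and stop if it fails.

If no column of $w$ contains a repeated value, then $w_{i,j}$ names the position in row $i$ and column $j$. The batches are then consecutive stretches of the stream. The selections in a batch depend only on responses from earlier batches, so they can be made in order of arrival.

If some column contains a repeated value, select all of the first $Tm$ positions, and then carry out the same run offline. This case is recognized in advance, and has probability at most $mT^2/n$. Its expected cost, in both selections and iterations, is at most $m^2T^3/n=1/(2\lambda)$.

*The correction.* For a table $G$, let $f_G(z)$ be the probability that the ideal run fails and ends with $z$. Let $f(G)=\sum_zf_G(z)$, so that $f(G)\le\eta$. These numbers depend on $G$ only through the finite map $z\mapsto(j_1,\dots,j_q)$. They are thus measurable, and are known once all the responses in $G$ are known.

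If the main run fails, move past position $nm$ and repeat the following step. Select the next $nm$ positions, arrange them as a table $G'$, and accept $G'$ with probability $f(G')/\eta$. Once a table is accepted, draw $z$ with probability $f_{G'}(z)/f(G')$, and return the output of $\mathcal A_p$ on $G'_z$.

*Equivalence.* Let $P$ be the law of an i.i.d. table, and let $\bar f=\mathbb E f(G)$. Consider the joint law of the final table and the final vector $z$. By Lemma 4.4, runs without failure contribute
$$P(dG)\,\big(n^{-m}-f_G(z)\big).$$
If $\bar f=0$ there is nothing to add. Otherwise, the correction is invoked with probability $\bar f$, and its accepted table has law $f(G)P(dG)/\bar f$. It therefore contributes $P(dG)f_G(z)$.

The sum is $P(dG)\,n^{-m}$. So the final table is i.i.d., $z$ is independent of it, and the final pool has law $\mathcal D^m$.

*Costs.* When it is invoked, the correction reads $\eta/\bar f$ tables on average. By (1), its unconditional expected cost is at most $1/(2\lambda)$. The same bound holds for the iterations spent moving past position $nm$. By Lemma 4.4,
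$$\mathbb E[N_{\rm sel}]\le q+\frac{q\log(4m)}{\log\lambda}+\frac1\lambda\le q+\frac{q\log(8m)}{\log\lambda},$$
and $\mathbb E[N_{\rm iter}]\le128\lambda qmR+1$. ∎

### 4.4 Lower bounds for selections and iterations

The number of extra selections in Theorem 4.1 cannot be improved by more than a constant factor. This remains true with unlimited look-ahead, a known distribution and approximate emulation.

In the construction, the pool algorithm uses its first selections to spell out the identities of many other pool elements. It then visits some of those elements, in an order decided by random responses. A stream algorithm must select a constant fraction of them in advance. Both theorems of this subsection are proved in Appendix A.

**Theorem 4.5.** There are constants $c,m_0>0$ such that the following holds. Let $m\ge m_0$, $\log m\le q\le m^{1/20}$ and $N\ge qm$. There exist $\mathcal A_p$ and $\mathcal D$ such that every precognitive stream algorithm that is $\frac1{10}$-equivalent to $\mathcal A_p$ under $\mathcal D$ and has $\mathbb E[N_{\rm iter}]\le N$ satisfies
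$$\mathbb E[N_{\rm sel}]\ge q+c\,\frac{q\log m}{\log(N/m)}-1 .$$

In this range, if $N\ge q^3m$ and $m$ is large, Theorem 4.1 with $\lambda=\lfloor(N/m)^{1/4}\rfloor$ uses at most $N$ iterations in expectation. The optimal number of extra selections is therefore $\Theta(q\log m/\log(N/m))$, up to an additive constant.

The stream length in Theorem 3.3 is also optimal up to a logarithmic factor, even for much larger selection budgets.

**Theorem 4.6.** Let $M=\lfloor m/\ln(100q)\rfloor\ge1$. There exist $\mathcal A_p$ and $\mathcal D$ such that every precognitive stream algorithm that is $\frac1{10}$-equivalent to $\mathcal A_p$ under $\mathcal D$ and has $\mathbb E[N_{\rm sel}]\le\sqrt M/100$ satisfies $\mathbb E[N_{\rm iter}]\ge qM/25$.

## 5 Streams with a short look-ahead

We now show that extra selections and approximation do not remove the exponential cost by themselves. The look-ahead in Section 3 is optimal up to a constant factor.

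**Theorem 5.1.** Suppose that $\binom mq\ge10$. There exist $\mathcal A_p$ and $\mathcal D$ such that the following holds for all integers $k\ge q$ and $\ell\ge0$ with $10k+\ell<m$. Every stream algorithm with look-ahead $\ell$ that is $\frac1{10}$-equivalent to $\mathcal A_p$ under $\mathcal D$ and has $\mathbb E[N_{\rm sel}]\le k$ satisfies
$$\mathbb E[N_{\rm iter}]\ge\frac m{400q}\left(\frac{m-1}{10k+\ell}\right)^{q-1}.$$

*Proof.* Let the elements be uniform in $\mathbb Z_n$, where $n=\lfloor\binom mq/10\rfloor$, and let the responses be constant. The pool algorithm selects $q$ elements that sum to zero, if there are any. The sums over distinct $q$-sets of slots are uniform and pairwise independent. By Chebyshev's inequality, a zero sum exists with probability at least $0.9$.

Let $N=\mathbb E[N_{\rm iter}]$, which we may assume is finite. By Markov's inequality, with probability at least $0.6$ the stream algorithm outputs a zero sum within $10N$ iterations and $10k$ selections. Stop it after $10k$ selections.

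Let $U_i$ consist of the positions selected before iteration $i-\ell$, together with the positions in $[i-\ell,i-1]$. Then $|U_i|\le10k+\ell$. Moreover, $X_i$ is independent of $U_i$ and of the elements in it. If $i$ is the last position in the output, the other $q-1$ positions lie in $U_i$. A union bound gives
$$0.6\le \frac{10N}n\binom{10k+\ell}{q-1}.$$
Now use $n\ge\frac m{20q}\binom{m-1}{q-1}$, and the inequality $\binom{m-1}{q-1}/\binom w{q-1}\ge((m-1)/w)^{q-1}$ for $q-1\le w\le m-1$. ∎

For ordinary streams, the following bound has the same form. It is obtained by padding the rejection sampler of Sabato and Hess (2016) with randomly chosen elements. The proof is in Appendix A.

**Theorem 5.2.** For every $\mathcal A_p$ and every integer $k$ with $q\le k\le m$, there is an equivalent stream algorithm with no look-ahead, $N_{\rm sel}=k$, and
$$\mathbb E[N_{\rm iter}]\le k+qm^2\left(\frac m{k-q+1}\right)^{q-1}.$$

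## 6 Active learning

A pool-based active learner may use its unlabeled examples, as well as its labeled ones, to build a classifier. The proofs of Theorems 3.2 and 4.1 produce an entire pool with law $\mathcal D^m$, all of whose elements are known. They therefore reproduce the whole view of $\mathcal A_p$, which gives the following.

**Corollary 6.1.** Consider any pool-based active learner that uses $m$ unlabeled examples and $q$ labels, and let $\epsilon\in(0,1]$. There is a learner that requests labels only in order of arrival, inspects $m^{O(1/\epsilon)}$ examples and requests at most $(1+\epsilon)q$ labels in expectation, and outputs an identically distributed classifier under every $\mathcal D$.

There is no dependence here on a hypothesis class, a dimension or a noise model.

When the marginal is known, it is not even necessary to see past the current batch. This covers data that arrives in batches, where the labels come back only after the batch is gone.

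**Corollary 6.2.** Suppose that $\mathcal X$ is finite and the marginal of $\mathcal D$ on $\mathcal X$ is known. For every $\delta\in(0,1)$ and integer $\lambda\ge2$, the view of any pool algorithm can be generated within total variation distance $\delta$ from batches of $O(\lambda m\log(m/\delta))$ fresh elements. In expectation, at most $2q$ batches and $q+q\log(4m)/\log\lambda$ selections are used. All selections in a batch are decided at once, without seeing later batches.

*Proof.* Let $\mu$ be the marginal, let $\Omega$ be its support, and let $R=\lceil\log(3qm/\delta)\rceil$. Run $\mathcal A_{\rm freeze}$ directly on the stream, and give up on failure.

At most one entry in each column is ever selected. The run therefore has the same law as a run on the table $G(j,a)=(a,Y_{j,a})$, where the $Y_{j,a}$ are drawn independently from the conditional law of the response given $a$. Lemma 4.4 completes the proof. ∎

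## 7 Conclusions

A pool offers two freedoms: seeing the elements before choosing among them, and selecting them in any order. Our results separate the two. For general emulation, losing the first costs a stream of exponential length, even with many extra selections. Losing only the second costs a logarithmic factor in selections and a factor of about $q$ in length. Alternatively, it costs a factor of $1+\epsilon$ in selections and a polynomial factor in length.

Several questions remain. We do not know whether $O(q\log m)$ selections suffice with look-ahead $O(m)$ under an unknown distribution. Theorems 4.5 and 4.6 use large response sets, and binary responses might allow a better trade-off. Finally, our emulations may call the pool algorithm exponentially many times, and it would be useful to identify pool algorithms for which the replacement step is efficient.

## References

- R. Ahlswede and L. Khachatrian. The diametric theorem in Hamming spaces: optimal anticodes. *Advances in Applied Mathematics*, 1998.
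- R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.
- D. Cohn, L. Atlas and R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.
- K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021.
- K. Fujii and H. Kashima. Budgeted stream-based active learning via adaptive submodular maximization. *NIPS*, 2016.
- M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- N. Immorlica, B. Lucier, M. Mobius and J. Siderius. Online algorithms with limited data retention. arXiv:2404.10997, 2024.
- D. Lewis and W. Gale. A sequential algorithm for training text classifiers. *SIGIR*, 1994.
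- B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1991.
- E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.
- S. Sabato and T. Hess. Interactive algorithms: from pool to stream. *COLT*, 2016.
- S. Sabato and T. Hess. Interactive algorithms: pool, stream and precognitive stream. *JMLR*, 18(229):1–39, 2018.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 1995.
- T. Tao. The sunflower lemma via Shannon entropy. Online post, 2020.

## Appendix A: Additional proofs

### Proof of Lemma 3.1

We first show that if every two vectors in $E\subseteq[3]^n$, not necessarily distinct, agree in at least $s$ coordinates, then $|E|\le2^{-s}3^n$. Sharper bounds are known (Ahlswede and Khachatrian, 1998). We give a short proof by the induction method of Maurey (1991) and Talagrand (1995).

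For $g:[3]^n\to(0,\infty)$, define $g^*(u)=\max_v4^{-a(u,v)}g(v)$. We claim that, under the uniform distribution,
$$\mathbb E[g]\;\mathbb E[1/g^*]\le1. \tag{2}$$

For $n=1$, assume that $1=g(1)\ge g(2)\ge g(3)$, and set $\gamma=\max\{1/4,g(2)\}$. Then $g^*(1)=\gamma$ and $g^*(2)=g^*(3)=1$. The left side of (2) is at most $(1+2\gamma)^2/(9\gamma)$. This is at most 1, because $(4\gamma-1)(\gamma-1)\le0$.

For $n>1$, let $g_c=g(\cdot,c)$ and $\varphi(c)=1/\mathbb E[1/g_c^*]$. By induction, $\varphi(c)\ge\mathbb E[g_c]$. Since $g^*(u,c)=\max_{c'}4^{-a(c,c')}g_{c'}^*(u)$, we have $\mathbb E_u[1/g^*(u,c)]\le1/\varphi^*(c)$. The case $n=1$ then gives $\mathbb E[1/g^*]\le1/\mathbb E[\varphi]\le1/\mathbb E[g]$. This proves (2).

Now let $g=1$ on $E$ and $g=4^{-s}$ elsewhere. Then $g^*\le4^{-s}$ on $E$, and (2) gives $4^s(|E|/3^n)^2\le1$, as required.

To define $\pi_F$, repeatedly take two unmatched vectors of $F$, possibly equal, with the fewest agreements, and map each to the other. Break ties lexicographically. The agreement counts of successive pairs do not decrease. So if $\{u:a(u,\pi_F(u))\ge s\}$ is nonempty, it is the unmatched set at the first time that the count reaches $s$ or more. Every two of its members agree in at least $s$ coordinates, and the bound above applies. ∎

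### Proof of Lemma 4.3

We follow the planting argument of Mossel et al. (2022). The extra outcome $\bot$ keeps the normalizing constant bounded below, which gives an exponentially small error.

Identify a partial assignment $\sigma\in\Omega^I$, where $I\subseteq L$, with the set $\{(j,\sigma_j):j\in I\}$. For an array $V$, let $\sigma\setminus V$ consist of the $(j,\sigma_j)$ such that $\sigma_j$ does not appear in column $j$ of $V$.

Call a random partial assignment $S$ *light* if $\mathbb P[S=\emptyset]\ge\frac12$, and $\mathbb P[\sigma\subseteq S]\le\frac12\lambda^{|\sigma|}\mu(\sigma)$ for all $\sigma\neq\emptyset$. If $S$ is light and $\tilde S\subseteq S$ always, then $\tilde S$ is light.

**Claim.** Let $S$ be light, and let $V$ be an independent array of $b=64\lambda$ rows. There is an $S'$ with the same law as $S$ such that $S'\setminus V\subseteq S$ and $\mathbb E|S'\setminus V|\le\frac12\mathbb E|S|$.

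To prove the claim, let $\nu$ be the law of $S$. A *pattern* is a set of array entries, with at most one in each column of $L$ and none in other columns. Write $V[U]$ for the partial assignment that $V$ displays on the pattern $U$.

For each $(j,a)\in S$, overwrite an independent uniformly random entry of column $j$ by $a$. Let $V^+$ be the resulting array, and let $U$ be the pattern of overwritten entries. For any pattern $U_1$ and array $V_1$,
$$\mathbb P[U=U_1,\,V^+=V_1]=\mu(V_1)\,w(U_1,V_1),\qquad\text{where}\quad w(U_1,V_1)=\frac{\nu(V_1[U_1])}{b^{|U_1|}\,\mu(V_1[U_1])}.$$

Using fresh randomness, draw $U'$ from the conditional law of $U$ given $V^+$, and set $S'=V^+[U']$. Then $S'$ has law $\nu$. The entries outside $U$ were not changed, so
$$S'\setminus V\subseteq V^+[U\cap U']\subseteq S .$$
Since $w(\emptyset,V^+)=\nu(\emptyset)\ge\frac12$, the conditional probability that $U'=U_1$ is at most $2w(U_1,V^+)$.

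Condition on $S$ and $U$. Fix a nonempty $U_0\subseteq U$, and let $\sigma=V^+[U_0]$. Consider a pattern $U_1$ with column set $I$ and with $U_1\cap U=U_0$. Its entries outside $U_0$ are independent draws from $\mu$, so
$$\mathbb E[w(U_1,V^+)\mid S,U]=\frac{\nu(\{\tau\in\Omega^I:\tau\supseteq\sigma\})}{b^{|I|}\,\mu(\sigma)} .$$
For each $I$ there are at most $b^{|I|-|\sigma|}$ such patterns. Summing over them and over $I$,
$$\mathbb P[U'\cap U=U_0\mid S,U]\le\frac{2\,\nu(\{\tau:\tau\supseteq\sigma\})}{b^{|\sigma|}\mu(\sigma)}\le64^{-|U_0|}.$$

Let $s=|S|$ and $i=\lfloor s/4\rfloor+1$. The conditional probability that $|U\cap U'|>s/4$ is at most $2^s64^{-i}\le16^i64^{-i}\le\frac14$. Hence $\mathbb E[\,|U\cap U'|\mid S,U]\le s/4+s/4$. This proves the claim.

We now iterate. Split $W$ into arrays $V_1,\dots,V_R$ of $b$ rows each. We construct $(Z_r,S_r)$ from $V_1,\dots,V_r$ and private randomness, so that:

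1. $Z_r$ has the law required of $Z$.
2. If $Z_r\ne\bot$, each of its coordinates belongs to $S_r$ or appears in the corresponding column of one of $V_1,\dots,V_r$.
3. $S_r$ is light conditioned on any value of $(V_1,\dots,V_r)$.
4. $\mathbb E|S_r|\le m2^{-r}$.

Draw $Z_0$ from the required law. Let $S_0=Z_0$ if $Z_0\ne\bot$, and $S_0=\emptyset$ otherwise. This is light because $F$ is spread.

For the inductive step, condition on $V_1,\dots,V_r$, and apply the claim to $S_r$ and $V_{r+1}$ to obtain $S'$. Draw $Z_{r+1}$ from the conditional law of $Z_r$, given these $r$ arrays and given that $S_r$ takes the value $S'$. Set $S_{r+1}=S'\setminus V_{r+1}$.

The tuple $(V_1,\dots,V_r,Z_{r+1},S')$ has the same law as $(V_1,\dots,V_r,Z_r,S_r)$. This gives properties 1 and 2, and the claim gives property 4. Since $V_{r+1}$ is independent of $(V_1,\dots,V_r,S_r)$, the assignment $S_r$ remains light when we also condition on $V_{r+1}$. Property 3 follows from $S_{r+1}\subseteq S_r$.

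Take $Z=Z_R$. If $Z\ne\bot$ and $W$ does not cover $Z$, then $S_R\ne\emptyset$. This has probability at most $m2^{-R}$. ∎

### Proof of Theorem 4.5

Set
$$\rho=\frac Nm,\qquad r=\left\lfloor\frac{q\log m}{100\log\rho}\right\rfloor,\qquad H=\lceil\rho^9\rceil,\qquad M=\lfloor m^{1/4}\rfloor .$$
Let $r_0$ be a large constant. If $r<r_0$, the theorem follows from $N_{\rm sel}\ge q$, provided that $c\le1/(100r_0)$. So assume that $r\ge r_0$. It suffices to show that $\mathbb E[N_{\rm sel}]\ge q+r/1000$.

Let $s=\lceil32\ln r\rceil$ and $q_1=q-2s$. We have $r\le q^2\le\rho^2$. For large $m_0$ we also have $q_1\ge q/2$ and $H^r\le m^{q/10}\le M^{q_1}$. Fix an injective encoding of $[H]^r$ into $[M]^{q_1}$.

*The distribution.* There are two kinds of elements.

- A *marker* is a pair $(v,h)\in[r]\times[H]$, and $v$ is its *type*. Each marker has probability $r/(mH)$.
- A *link* is a triple (level, tag, symbol) in $[q_1]\times[M]\times[M]$. The links share the remaining probability equally. This probability is $1-r^2/m\ge\frac12$.

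The response $y=(y^0,y^1,\dots,y^s)$ is uniform on $[M]\times[r]^s$, and is independent of the element.

*The pool algorithm.* For each type $v$, it picks a marker $(v,h_v)$ from the pool, without selecting it yet. It encodes $h=(h_1,\dots,h_r)$ as a string $\sigma_1,\dots,\sigma_{q_1}$.

For $i=1,\dots,q_1$, it selects the link $(i,\tau_i,\sigma_i)$. Here $\tau_1=1$, and $\tau_{i+1}$ is the component $y^0$ of the response to the $i$th link. Let $a_1,\dots,a_s$ be the components $y^1,\dots,y^s$ of the response to the last link.

For $i=1,\dots,s$, it selects the marker $(a_i,h_{a_i})$, lets $b_i$ be the component $y^1$ of its response, and selects $(b_i,h_{b_i})$. If a needed element is missing, or a type is needed twice, it finishes arbitrarily.

Call a set of $q$ pairs *valid* if it has the above form for some $h$, with $a_1,b_1,\dots,a_s,b_s$ distinct. The pool contains every link with probability tending to 1 as $m$ grows. It misses a type with probability at most $re^{-r}$. A type is needed twice with probability at most $4s^2/r$. So for large $m_0$ and $r_0$, the output is valid with probability at least $0.99$.

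*The stream algorithm.* Suppose that $\mathbb E[N_{\rm sel}]<q+r/1000$. Apply Markov's inequality to $N_{\rm sel}-q$ and to $N_{\rm iter}$. With probability more than $\frac12$, the output is valid, $N_{\rm iter}\le10N$, and $N_{\rm sel}\le q+r/100$.

On this event, the algorithm selects at most $2q^2$ elements in all, at most $2s+r/100\le r/8$ markers, and at most $r$ links of level $q_1$. Stop it before it exceeds $10N$ iterations or any of these three limits. We show that the selections of the stopped algorithm contain a valid set with probability less than $\frac12$, which is a contradiction.

The probability that some marker appears twice in the first $10N$ positions is at most $100\rho^2r^3/H\le100/\rho$. Condition on all the elements of the stream, and assume that this does not happen. Each selection still returns a fresh uniform response. The proof is completed by two claims.

**Claim 1.** Except with probability $4q^4/M$, the links of any selected valid set were selected in order of level, and are determined by the last of them.

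There are at most $2q^2$ selections. So except with probability $(2q^2)^2/M$, each new component $y^0$ differs from the tag and from the component $y^0$ of every earlier selection. The first condition forces the link of level $i$ in a valid set to precede the link of level $i+1$. By the second condition, the tag of the latter identifies the former. This proves Claim 1.

Say that an *attempt* begins when the algorithm selects a link of level $q_1$ that completes a chain of earlier selected links, with matching tags, whose symbols encode some $h$. If there are several such chains, choose one by a fixed rule before the response is seen. There are at most $r$ attempts. Outside the exceptional event of Claim 1, every selected valid set extends the chain of some attempt.

**Claim 2.** Given the history when an attempt begins, its chain is extended to a selected valid set with probability at most $(15/16)^s$.

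Order the $r$ markers $(v,h_v)$ by position, placing first those that do not appear in the first $10N$ positions. Call the first $\lfloor r/2\rfloor$ types *early* and the others *late*. At all times, at least $r/4$ early markers and at least $r/4$ late markers are unselected.

The response that begins the attempt gives independent uniform types $a_1,\dots,a_s$. Call $i$ *exposed* if $a_i$ is late and its marker is unselected at that time. The indices are exposed independently, each with probability at least $\frac14$. Let $g$ be the number of exposed indices.

A valid set requires that the $a_i$ are distinct, and that each of the $g$ exposed markers is selected later. Whenever one of them is selected, $b_i$ is fresh and uniform. With conditional probability at least $\frac14$, it is an early type whose marker is unselected. That marker is absent or has already passed, so the attempt cannot succeed. The success probability is therefore at most $\mathbb E[(3/4)^g]\le(15/16)^s$. This proves Claim 2.

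Since $(15/16)^s\le r^{-2}$, a valid set is selected with probability at most
$$\frac{100}\rho+\frac{4q^4}M+\frac1r .$$
We have $\rho\ge\log m$ and $q^4\le m^{1/5}$, so this is less than $\frac12$ for large $m_0$ and $r_0$. ∎

### Proof of Theorem 4.6

Let elements and responses be independent and uniform in $[M]$. Since $N_{\rm sel}\ge q$, we may assume that $q\le\sqrt M/100$.

The pool algorithm first selects the element 1. After that it always selects an element equal to the last response. If this is impossible, it finishes arbitrarily. Call $q$ pairs a *path* if they can be ordered so that $x_1=1$ and $x_{i+1}=y_i$ for all $i<q$. The output is a path with probability at least $1-qe^{-m/M}-q^2/M\ge0.98$.

The stream algorithm therefore outputs a path using at most $\sqrt M/10$ selections with probability at least $0.78$. Among its first $\sqrt M/10$ selections, some response equals an earlier selected element with probability at most $0.01$. If this does not happen, the positions along the path are increasing.

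The expected number of paths with increasing positions among the first $n=\lfloor qM/10\rfloor$ positions is
$$\binom nqM^{-q}\le(e/10)^q<0.28 .$$
Hence $\mathbb P[N_{\rm iter}>qM/10]\ge0.49$, and the bound follows. ∎

### Proof of Theorem 5.2

In this proof, shuffle the pool before giving it to $\mathcal A_p$, and draw the shuffle and the seed anew in each run. The joint law of the pool and the named slots is then invariant under permutations of the slots.

Let $s_t=k-q+t$. In a run on a pool drawn from $\mathcal D^m$, let $U_0$ be a uniformly random set of $s_0$ slots. Obtain $U_{t+1}$ from $U_t$ by adding $j_{t+1}$, or by adding a uniformly random new slot if $j_{t+1}\in U_t$. Let $\Lambda_t$ be the multiset of pairs in $U_t$.

Given the run, $U_t$ is uniform among the sets of size $s_t$ that contain $j_1,\dots,j_t$. Conditioning on $U_t=[s_t]$ thus has the same effect on the run as conditioning on the event $E_t=\{j_1,\dots,j_t\in[s_t]\}$. By symmetry, it does not change the joint law of $\Lambda_t$, $\Lambda_{t+1}$ and the output.

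The stream algorithm obtains $\Lambda_0$ by selecting the first $s_0$ positions. Given $\Lambda_t$ with $t<q$, it repeats the following trial until one succeeds.

1. Place $\Lambda_t$ in the slots $[s_t]$ in random order, and fill the other slots with the next $m-s_t$ stream elements.
2. Run $\mathcal A_p$ until it violates $E_t$ or names $j_{t+1}$.
3. If $E_t$ holds, determine the slot to be added by the rule above. If it is slot $m$, which holds the current element, select that element. The trial then succeeds.

Given $\Lambda_t$ and $E_t$, the fresh slots are symmetric. The added slot is therefore uniform among them, and conditioning it to be $m$ changes neither the law of $\Lambda_{t+1}$ nor that of the output. By induction, every $\Lambda_t$ has the correct law. So does the output of the last successful trial, which the algorithm returns.

Let $p$ be the probability of $E_t$ given the pairs in the slots $[s_t]$. A trial reads at most $m$ elements and succeeds with probability $p/(m-s_t)$. The held pairs have density $p/\mathbb P[E_t]$ with respect to $\mathcal D^{s_t}$, so
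$$\mathbb E[1/p]\le\frac1{\mathbb P[E_t]}=\frac{\binom mt}{\binom{s_t}t}\le\left(\frac m{k-q+1}\right)^t .$$
Summing $m^2\,\mathbb E[1/p]$ over $t<q$, and adding $s_0$, completes the proof. ∎
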